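# Smallest Selection Bias and Maximal Power: Optimal Error Exponents for Covariate-Adaptive Randomization

Claude

*Autonomous unpublished manuscript*

*Abstract:* Power and selection bias are usually treated as competing concerns in the design of a trial. We compare two-arm randomization procedures by the exponential rates at which the two error probabilities of a test of no treatment effect can decrease at a fixed alternative. Patients are independent and identically distributed, and no parametric model is assumed. Call an alternative regular if the treatment has an effect at almost every covariate value. We prove the following. (i) One curve bounds the rates of all valid tests under all procedures with limiting 1:1 allocation. Over regular alternatives, even a response-adaptive procedure can exceed this curve somewhere only by falling below it elsewhere. (ii) For a symmetric procedure that never favors increasing a quadratic imbalance, exact randomization tests can be Bahadur efficient at a given regular alternative if and only if the selection bias tends to its minimum 1/2. (iii) With exact tests, stratified permuted blocks and Pocock and Simon's procedure fall strictly below the curve at every regular alternative. Complete randomization also fails to attain it for binary responses with unequal variances. (iv) A kernel form of Zhang's procedure with a log-concave allocation function attains the whole curve at every alternative. It does so with a test whose finite-sample level holds however the recruiter selects patients.

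*Key words and phrases:* Bahadur efficiency, balancing covariates, error exponent, randomization test, selection bias.

## 1. Introduction

A randomization procedure for a clinical trial has two tasks. It should make the treatment groups comparable in their prognostic covariates, and it should keep the next assignment hard to guess. Complete randomization attends only to the second. Stratified permuted blocks and minimization (Taves, 1974; Pocock and Simon, 1975; Hu and Hu, 2012; Ma et al., 2024) concentrate on the first, and are open to the selection bias described by Blackwell and Hodges (1957) and Efron (1971).

Inference after these procedures has mostly been studied through normal approximations (Shao, Yu and Zhong, 2010; Ma, Hu and Zhang, 2015). Another approach reruns the allocation on the observed patients (Simon, 1979). The resulting randomization test is exact even when the responses drift over time. Krieger et al. (2020) found, in a linear model, that its power depends on the diversity of the possible allocations as well as on their balance.

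Zhang (2019) studied power and selection bias together. In a normal linear model, he compared the Type II error of the $t$-test at a fixed alternative with its value under perfect balance. He then constructed procedures for which the ratio tends to one while the selection bias tends to $1/2$. Zhang (2026) extended them to general covariate features and showed that they avoid variance inflation. Two questions remain. The maximal power was identified only for one test and normal errors, so what is it in general? And since the classical balancing procedures are also efficient by this criterion, does small selection bias contribute anything to power?

We answer both questions at the level of error exponents. We find the best rate of decrease of the Type II error at level $e^{-nR}$ among procedures with 1:1 allocation, and show that a single procedure attains it for all response distributions and all $R$. For exact tests, the smallest selection bias turns out to be necessary for maximal power. Procedures of Zhang's type are therefore exponentially more powerful, in this sense, than the classical balancing procedures.

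Our criteria come from Hoeffding (1965) and Bahadur (1967). For fixed group sizes and finitely many response values, related two-sample results are given by Gutman (1989) and Ramdas (2026). Without covariates, our curve is the sphere-packing exponent of a channel with uniform binary input, and its possible gap from complete randomization parallels the gap between constant-composition and independent random codes (Blahut, 1974; Csiszár and Körner, 2011). Azriel, Mandel and Rinott (2012) used large deviations to choose allocation ratios. Wang, Ariu and Proutiere (2024) and Imbens, Qin and Wager (2025) studied admissibility of equal allocation for selecting the best arm. The upper bound in Theorem 1 uses a standard argument from this literature. Our contribution is to determine which sequential randomization procedures attain it, how this is governed by selection bias, and that no procedure improves on it uniformly.

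Section 2 gives the bound. Section 3 relates efficiency to selection bias, and Section 4 presents the efficient procedures. All proofs are in the Supplementary Material.

## 2. The power of hypothesis tests under general response distributions

Patient $i$ has a covariate $X_i$ in a closed, possibly finite, set $\mathcal X\subset\mathbb R^I$, and a response $Y_i\in\mathbb R$. Put $\xi_i=1$ for treatment 1 and $\xi_i=-1$ for treatment 2, and write $Z_i=(X_i,\xi_i,Y_i)$. A *procedure* $\Delta$ specifies
$$p_m=\mathsf P(\xi_m=1\mid Z_1,\dots,Z_{m-1},X_m),\qquad m\le n,$$
and may depend on $n$. It is *covariate-adaptive* if $p_m$ does not involve the responses. In that case $\Delta_n(\boldsymbol\xi\mid\boldsymbol x)$ denotes the probability of an assignment sequence given the covariates. We call $\Delta$ *symmetric* if $\Delta_n(-\boldsymbol\xi\mid\boldsymbol x)=\Delta_n(\boldsymbol\xi\mid\boldsymbol x)$.

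A *model* consists of a covariate law $P_X$ and response laws $P_\pm(\cdot\mid x)$. Each $X_m$ is drawn from $P_X$ independently of the past, and $Y_m$ is drawn from $P_{\xi_m}(\cdot\mid X_m)$. We identify the model with the law of one patient assigned by a fair coin,
$$P(dx,\xi,dy)=\tfrac12P_X(dx)P_\xi(dy\mid x).$$
Thus a law $\nu$ of $(X,\xi,Y)$ is a model exactly when $E_\nu[\xi\mid X]=0$. We write $\mathsf P_P$ and $\mathsf E_P$ for the whole trial under the model $P$.

For any law $\nu$, let $Q_\nu$ be its $(X,Y)$-marginal, and let $\nu^0$ be the product of $Q_\nu$ and a fair coin. With $K$ the Kullback–Leibler divergence, put
$$t_\nu(x,y)=E_\nu[\xi\mid x,y],\qquad J(\nu)=K(\nu\|\nu^0)=E_\nu\log(1+\xi t_\nu).\tag{2.1}$$
For a model, $J$ is the mutual information between treatment and response given the covariate.

A model is *null* if $J=0$, that is, if $P_+=P_-$. It is an *alternative* if $0<J<\log2$; the upper restriction excludes only the case in which $(X,Y)$ determines the treatment. An alternative is *regular* if $P_+(\cdot\mid x)\ne P_-(\cdot\mid x)$ for almost every $x$.

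We distinguish three meanings of level $\alpha$ for a possibly randomized test.

- It is *valid* if it has level $\alpha$ under every null model.
- It is *exact* if it has level $\alpha$ for every fixed sequence $(x_i,y_i)_{i\le n}$, with assignments drawn from $\Delta$. Randomization tests are exact.
- It is *selection-proof* if it has level $\alpha$ when a recruiter chooses each $(X_m,Y_m)$, using $Z_1,\dots,Z_{m-1}$ and private randomness, before $\xi_m$ is drawn.

Each property implies the one before it. Let $\beta_n$ denote the Type II error, and define
$$\mathcal E(R;P)=\min\{K(\nu\|P):\ \nu\text{ is a model},\ J(\nu)\le R\},\qquad R\ge0.\tag{2.2}$$
For an alternative, this function is finite, convex, and positive exactly when $R<J(P)$. Also
$$\mathcal E(0;P)=-\log E_P\sqrt{1-t_P^2},\tag{2.3}$$
which equals $\mu^2/(8\sigma^2)$ in a normal linear model with effect $\mu$ and error variance $\sigma^2$.

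We say that $\Delta$ is *1:1* under a model if $n^{-1}\sum_{i\le n}\xi_ih(X_i)\to0$ in probability for every bounded measurable $h$.

**Theorem 1.** *Let $P$ be an alternative and $R>0$. Suppose $\Delta$ is 1:1 under every model equivalent to $P$, that is, having the same null sets. Then all valid tests of level $e^{-nR}$ satisfy*
$$\limsup_{n\to\infty}-n^{-1}\log\beta_n\le\mathcal E(R;P).\tag{2.4}$$
*If $\Delta$ is 1:1 under every model, the bound $\mathcal E(0;P)$ holds at any fixed level $\alpha\in(0,1)$.*

A response-adaptive procedure might try to learn a better allocation ratio. The next theorem shows that any gain must be paid for at some other alternative or level. The tests may depend on $P$ and $R$, but the procedure may not.

**Theorem 2.** *Let $\Delta$ be any procedure. Suppose that, for every regular alternative $P$ and every $R>0$, some valid tests of level $e^{-nR}$ satisfy*
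$$\liminf_{n\to\infty}-n^{-1}\log\beta_n\ge\mathcal E(R;P).\tag{2.5}$$
*Then $\Delta$ is 1:1 under every regular alternative, and (2.4) holds for all valid tests, at every regular alternative and every $R>0$.*

**Definition 1.** A covariate-adaptive procedure is *efficient* at $P$ if, for every $R>0$, some exact tests of level $e^{-nR}$ satisfy (2.5). It is *Bahadur efficient* at $P$ if, for every $R<J(P)$, some exact tests of level $e^{-nR}$ have power tending to one.

Efficiency implies Bahadur efficiency, which means that about $\log(1/\alpha)/J(P)$ patients suffice as $\alpha\to0$. Some balancing is needed for efficiency, whichever test is used.

**Proposition 1.** *Let the response be binary, and suppose that its conditional variances under the two treatments differ on a set of covariates of positive probability. Under complete randomization, (2.4) is strict for all valid tests and all $R\in(0,J(P))$, apart from at most one value of $R$.*

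## 3. Selection bias

In this section $\Delta$ is covariate-adaptive. Put $b_m=2p_m-1$. Efron's selection bias, the largest expected proportion of correct guesses, is
$$SB_n=\frac12+\frac1{2n}\sum_{m=1}^n\mathsf E|b_m|.$$
We also consider a guesser who sees covariates and past responses, but not past assignments. The corresponding quantity $\widehat{SB}_n$ is defined with $b_m$ replaced by
$$\hat b_m=\mathsf E[\xi_m\mid X_1,\dots,X_m,Y_1,\dots,Y_{m-1}].$$
Jensen's inequality gives $\widehat{SB}_n\le SB_n$.

Let $\phi$ be a bounded, measurable, nowhere zero map from $\mathcal X$ to a separable Hilbert space. Define
$$M_m=\Big\|\sum_{i\le m}\xi_i\phi(X_i)\Big\|^2,\qquad \Lambda_m(x)=\sum_{i\le m}\xi_i\langle\phi(X_i),\phi(x)\rangle,$$
so that
$$M_m-M_{m-1}=2\xi_m\Lambda_{m-1}(X_m)+\|\phi(X_m)\|^2.\tag{3.1}$$
We call $\Delta$ a *balancing rule* if $b_m\Lambda_{m-1}(X_m)\le0$ always holds, for some such $\phi$ not depending on $n$. In other words, it never favors the assignment that produces the larger imbalance.

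Taking for $\phi$ the overall, marginal and stratum indicators, multiplied by $\sqrt{w_o}$, $\sqrt{w_{m,i}}$ and $\sqrt{w_s}$, gives the imbalance of Hu and Hu (2012) and Zhang (2019). As in those papers, minimization here always refers to this quadratic measure. Stratified permuted blocks are also a balancing rule.

**Theorem 3.** *Let $\Delta$ be covariate-adaptive.*

*(i) Let $P$ be a regular alternative, and let $\Delta$ be symmetric or 1:1 under $P$. Then $\Delta$ is Bahadur efficient at $P$ if and only if $\widehat{SB}_n\to1/2$.*

*(ii) If in addition $\Delta$ is a balancing rule, then it is Bahadur efficient at $P$ if and only if $SB_n\to1/2$.*

*(iii) With no further condition on $\Delta$, it is Bahadur efficient at all regular alternatives having covariate law $P_X$ if and only if $SB_n\to1/2$ under $P_X$.*

By (ii), a predictable balancing rule of this kind loses efficiency at every regular alternative, however small the effect. The loss extends along the whole curve.

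**Theorem 4.** *Let $P$ be a regular alternative. Let $\Delta$ be a balancing rule that is 1:1 and has $\liminf SB_n>1/2$ under every covariate law equivalent to $P_X$. For each $R\in(0,J(P))$ there is a $\delta>0$ such that all exact tests of level $e^{-nR}$ satisfy*
$$\limsup_{n\to\infty}-n^{-1}\log\beta_n\le\mathcal E(R;P)-\delta.\tag{3.2}$$

**Corollary 1.** *Let $P$ be regular, and let the covariates be grouped into finitely many strata, all of positive probability. Then (3.2) holds for stratified permuted blocks of fixed size, and for the procedures of Pocock and Simon and of Hu and Hu with coin probability $q\in(1/2,1)$. None of these procedures is Bahadur efficient at $P$, and neither is Taves's method ($q=1$).*

For example, take normal responses with no covariates, and write $J(\mu)$ for the information at effect $\mu$. Blocks of size two have Bahadur efficiency $J(\sqrt2\mu)/\{2J(\mu)\}$. This is about $0.90$ at $\mu=\sigma$ and tends to $1/2$ as $\mu\to\infty$.

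## 4. An efficient family of covariate-adaptive randomization methods

**4.1 The randomization procedure**

Choose $\phi$ with $\|\phi(x)\|=1$ such that the functions $\langle\eta,\phi(\cdot)\rangle$ uniformly approximate every continuous compactly supported function on $\mathcal X$. For finite $\mathcal X$, the imbalance of Hu and Hu with $w_s>0$ qualifies. For general $\mathcal X$, one may take the Gaussian kernel $\langle\phi(x),\phi(x')\rangle=e^{-\|x-x'\|^2}$ (Sriperumbudur, Fukumizu and Lanckriet, 2011).

Fix $0<\gamma<1$ and put $\ell_m=\max(m-1,1)^\gamma$. For $m=1,2,\dots$:

1. Observe $X_m$ and compute $\Lambda_{m-1}(X_m)$.
2. Assign treatment 1 with probability
$$p_m=g\big(4\Lambda_{m-1}(X_m)/\ell_m\big).\tag{4.1}$$

For discrete covariates this is the rule of Zhang (2019). The use of general features follows Ma et al. (2024) and Zhang (2026). The rule requires no knowledge of the sample size, the level or the model.

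**4.2 The choice of the allocation function**

We require, for some $c>0$,
$$g(u)+g(-u)=1,\qquad 0\le g(u)\le\tfrac12e^{-cu}\quad\text{for all }u\in\mathbb R.\tag{4.2}$$
A log-concave $g$ with this symmetry and $g'(0)<0$ satisfies (4.2) with $c=-2g'(0)$. Examples are $1/(1+e^u)$ and $1-\Phi(u)$. Put
$$A_n=2c\sum_{m\le n}\ell_m^{-1}=O(n^{1-\gamma}).$$

**4.3 Theoretical properties**

Theorems 5–7 concern the procedure just defined. A single inequality controls both its randomness and its balance.

**Theorem 5.** *For all covariate and assignment sequences,*
$$2^n\Delta_n(\boldsymbol\xi\mid\boldsymbol x)\le\exp\{A_n-2cM_n/\ell_n\}.\tag{4.3}$$
*Consequently $SB_n\le1/2+\sqrt{A_n/(2n)}$. Moreover, for every covariate law, every $\epsilon>0$, and every $h$ with $Ee^{\theta|h(X)|}<\infty$ for all $\theta$,*
$$n^{-1}\log\mathsf P\Big(\Big|\sum_{i\le n}\xi_ih(X_i)\Big|>\epsilon n\Big)\to-\infty.\tag{4.4}$$

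Let $\tau_1,\tau_2,\dots$ enumerate the polynomials in $(x,y)$ with rational coefficients, truncated to the intervals $[-1+1/L,\,1-1/L]$, $L=1,2,\dots$. Consider the test that rejects when
$$U_n:=\sum_{j\ge1}2^{-j}\prod_{i\le n}\{1+\xi_i\tau_j(X_i,Y_i)\}\ \ge\ e^{A_n}/\alpha.\tag{4.5}$$
Products of this form are familiar from testing by betting (Duan, Ramdas and Wasserman, 2022). The factor $e^{A_n}$ pays for all the predictability of the procedure.

**Theorem 6.** *The test (4.5) is selection-proof of level $\alpha$ for every $n$. For every alternative $P$ and every $R>0$, at level $e^{-nR}$,*
$$\lim_{n\to\infty}-n^{-1}\log\beta_n=\mathcal E(R;P).\tag{4.6}$$
*At a fixed level the limit is $\mathcal E(0;P)$. In particular, the procedure is efficient at every alternative.*

Theorem 1 allows any valid test, while Theorem 6 uses a selection-proof one. Under (4.1), protection against time trends and deliberate selection therefore costs nothing in the exponent.

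In the usual regression models a much simpler exact test suffices. With $N_1,N_2$ the group sizes, let
$$S_n=\sum_{i\le n}\xi_i(Y_i-\bar Y)=\frac{2N_1N_2}{n}(\bar Y_1-\bar Y_2).$$

**Theorem 7.** *Let $P$ be an alternative with $dP_+/dP_-(y\mid x)=\exp\{\theta y+a(x)\}$, where $\theta>0$. Suppose $a(X)$ has all exponential moments and $E_Pe^{\theta_0|Y|}<\infty$ for some $\theta_0>0$. Then the one-sided randomization test based on $S_n$ has the same exponents as in Theorem 6.*

This covers normal linear models with Gaussian or bounded covariates, and logistic models with a constant odds ratio and an arbitrary covariate effect. In these models the unadjusted difference in means reaches the bound for all valid tests, including tests that know the covariate effect.

Finally, the randomness expressed by (4.3) is necessary.

**Proposition 2.** *Let $\mathcal X$ be finite. If a covariate-adaptive procedure is efficient at all regular alternatives, then $\max_{\boldsymbol\xi,\boldsymbol x}\Delta_n(\boldsymbol\xi\mid\boldsymbol x)=2^{-n}e^{o(n)}$.*

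## 5. Concluding remarks

Measured by error exponents, a trial analysed by an exact test needs both balance and unpredictability. Complete randomization lacks the first, and the classical balancing procedures lack the second. The procedures (4.1)–(4.2) have both, and by Theorem 2 no procedure dominates them over the regular alternatives.

The strict losses proved here concern levels that decrease exponentially. We claim no such loss at a fixed level or at local alternatives. Theorems 3 and 4 concern exact tests, and do not apply to tests that rely on identically distributed patients. Exponents also ignore subexponential factors, so the test (4.5) may be very conservative in small trials. For the same reason, we do not settle Zhang's question about the exact error ratio of the $t$-test with non-normal errors. Second-order terms, which should determine the best $\gamma$, and trials with more than two arms remain to be studied.

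## References

Azriel, D., Mandel, M. and Rinott, Y. (2012). Optimal allocation to maximize the power of two-sample tests for binary response. *Biometrika* **99**, 101–113.

Bahadur, R. R. (1967). Rates of convergence of estimates and test statistics. *Ann. Math. Statist.* **38**, 303–324.

Blackwell, D. and Hodges, J. L. (1957). Design for the control of selection bias. *Ann. Math. Statist.* **28**, 449–460.

Blahut, R. E. (1974). Hypothesis testing and information theory. *IEEE Trans. Inform. Theory* **20**, 405–417.

Csiszár, I. and Körner, J. (2011). *Information Theory*, 2nd ed. Cambridge University Press.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Duan, B., Ramdas, A. and Wasserman, L. (2022). Interactive rank testing by betting. *Proc. Conference on Causal Learning and Reasoning*.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* **58**, 403–417.

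Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**, 42–47.

Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inform. Theory* **35**, 401–408.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

Hu, F. and Zhang, L.-X. (2020). On the theory of covariate-adaptive designs. arXiv:2004.02994.

Hu, Y. and Hu, F. (2012). Asymptotic properties of covariate-adaptive randomization. *Ann. Statist.* **40**, 1794–1815.

Imbens, G., Qin, C. and Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.

Krieger, A. M., Azriel, D., Sklar, M. and Kapelner, A. (2020). Improving the power of the randomization test. arXiv:2008.05980.

Ma, W., Hu, F. and Zhang, L.-X. (2015). Testing hypotheses of covariate-adaptive randomized clinical trials. *J. Amer. Statist. Assoc.* **110**, 669–680.

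Ma, W., Li, P., Zhang, L.-X. and Hu, F. (2024). A new and unified family of covariate adaptive randomization procedures and their properties. *J. Amer. Statist. Assoc.* **119**, 151–162.

Pocock, S. J. and Simon, R. (1975). Sequential treatment assignment with balancing for prognostic factors in the controlled clinical trial. *Biometrics* **31**, 103–115.

Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.

Shamai, S. and Verdú, S. (1997). The empirical distribution of good codes. *IEEE Trans. Inform. Theory* **43**, 836–846.

Shao, J., Yu, X. and Zhong, B. (2010). A theory for testing hypotheses under covariate-adaptive randomization. *Biometrika* **97**, 347–360.

Simon, R. (1979). Restricted randomization designs in clinical trials. *Biometrics* **35**, 503–512.

Sriperumbudur, B. K., Fukumizu, K. and Lanckriet, G. R. G. (2011). Universality, characteristic kernels and RKHS embedding of measures. *J. Mach. Learn. Res.* **12**, 2389–2410.

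Taves, D. R. (1974). Minimization: a new method of assigning patients to treatment and control groups. *Clin. Pharmacol. Ther.* **15**, 443–453.

Wang, P.-A., Ariu, K. and Proutiere, A. (2024). On universally optimal algorithms for A/B testing. *Proc. ICML*. arXiv:2308.12000.

Zhang, L.-X. (2019). Efficient covariate-adaptive randomization with smallest selection bias in clinical trials. arXiv:1912.03636.

Zhang, L.-X. (2026). Covariate-adaptive randomization in clinical trials without inflated variances. arXiv:2602.10760.

---

# Supplementary Material

Besides elementary information inequalities, we use two standard results.

- *Sanov's theorem* (Dembo and Zeitouni, 1998, Section 6.2). On a Polish space, the sets $\{\nu:K(\nu\|P)\le\kappa\}$ are weakly compact. The empirical law of $n$ independent draws from $P$ lies in a weakly closed set $F$ with probability at most $\exp\{-n\kappa+o(n)\}$ whenever $K(\cdot\|P)\ge\kappa$ on $F$.
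- *Fan's (1953) minimax theorem.* Let $G(\nu,z)$ be continuous and convex in $\nu$ on a compact convex set, and concave in $z$ on a convex set. Then $\min_\nu\sup_zG=\sup_z\min_\nu G$.

Throughout, $W_i=(X_i,Y_i)$ and $v_\nu(x)=E_\nu[t_\nu^2\mid X=x]$. For a model, $E_\nu[t_\nu\mid X]=0$. An alternative is regular exactly when $v_\nu>0$ almost everywhere.

## S1. Deriving the bound on the power

Gibbs' inequality gives $E_\nu\log(1+\xi\tau)\le J(\nu)$ for every measurable $\tau(x,y)$ with $|\tau|\le1$. Let $\mathcal T$ be the convex set of continuous $\tau$ with $\sup|\tau|<1$. Approximating $(1-\delta)t_\nu$ in $L_1(Q_\nu)$ by continuous functions bounded by $1-\delta$, and letting $\delta\to0$, yields
$$J(\nu)=\sup_{\tau\in\mathcal T}E_\nu\log(1+\xi\tau).\tag{S1.1}$$
Hence $J$ is convex and weakly lower semicontinuous.

For models $\nu\ll P$, the allocation probabilities cancel from the likelihood ratio of the trial. So for any statistic $0\le\varphi\le1$ and any real $a$,
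$$\mathsf E_\nu\Big[\varphi\,\mathbb 1\Big\{\sum_{i\le n}\log\frac{d\nu}{dP}(Z_i)\le a\Big\}\Big]\le e^a\,\mathsf E_P\varphi.\tag{S1.2}$$

For bounded $f$, put $h_f(x)=E_\nu[\xi f\mid X=x]$. Given the past, $X_i$ and $\xi_i$, the mean of $f(Z_i)$ is $E_\nu[f\mid X_i]+\xi_ih_f(X_i)$. The martingale law of large numbers gives
$$\frac1n\sum_{i\le n}f(Z_i)=E_\nu f+\frac1n\sum_{i\le n}\xi_ih_f(X_i)+o(1)\quad\text{in }L_1(\mathsf P_\nu).\tag{S1.3}$$
The law of each $Z_i$ is at most $2\nu$. If $\Delta$ is 1:1 under $\nu$, truncation therefore gives
$$\frac1n\sum_{i\le n}f(Z_i)\to E_\nu f\quad\text{in }L_1(\mathsf P_\nu),\text{ for every }f\in L_1(\nu).\tag{S1.4}$$

**Lemma 1.** *Let $P$ be an alternative. The minimum in (2.2) is attained at a model $\nu_R$, and $\mathcal E$ has the properties stated in Section 2. Let $0<R<J(P)$. Then $\nu_R$ is equivalent to $P$. If $P$ is regular, then $\nu_R$ is a regular alternative and $K((\nu_R)_X\|P_X)<\mathcal E(R;P)$.*

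**Proof.** For a null model $\nu$,
$$K(\nu\|P)=K(Q_\nu\|Q_P)-E_\nu\log\sqrt{1-t_P^2}.$$
Minimizing over $Q_\nu$ gives (2.3), which is finite because $J(P)<\log2$. The constraint set in (2.2) is closed and convex, so the minimum is attained. It vanishes exactly when $P$ is feasible. Convexity of $\mathcal E$ follows from that of $K$ and $J$.

Fix $0<R<J(P)$ and write $\nu=\nu_R$. Let $-\rho$ be a subgradient of $\mathcal E$ at $R$. Then $\rho>0$, since $\mathcal E(R)>0=\mathcal E(J(P))$. For every model $\nu'$,
$$K(\nu'\|P)+\rho J(\nu')\ge\mathcal E(R)+\rho R\ge K(\nu\|P)+\rho J(\nu).\tag{S1.5}$$
Taking $\nu'=\nu$ shows that $J(\nu)=R$. For $\nu'=(1-s)\nu+sP$, convexity gives $J(\nu')\le J(\nu)+s\log2$ and
$$K(\nu'\|P)\le(1-s)K(\nu\|P)+P(d\nu/dP=0)\,s\log s.$$
Letting $s\to0$ in (S1.5) shows that $P(d\nu/dP=0)=0$. Thus $\nu$ is equivalent to $P$.

We have $K(\nu'\|\nu^0)\ge J(\nu')$, with equality at $\nu'=\nu$. So $\nu$ also minimizes $K(\nu'\|P)+\rho K(\nu'\|\nu^0)$ over models. Take $\nu'=(1+sf)\nu$, where $f$ is bounded and $E_\nu[f\mid X,\xi]=0$, and differentiate at $s=0$. As $f$ is arbitrary,
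$$\log\frac{d\nu}{dP}+\rho\log(1+\xi t_\nu)\ \text{ is almost surely a function of }(X,\xi).\tag{S1.6}$$

Let $P$ be regular. At almost every $x$ with $v_\nu(x)=0$, (S1.6) gives $P_\pm(\cdot\mid x)=\nu_\pm(\cdot\mid x)$, and hence $v_P(x)=0$. So $v_\nu>0$ almost everywhere. Equivalence to $P$ gives $J(\nu)<\log2$, so $\nu$ is a regular alternative.

Finally, suppose the response laws of $\nu$ and $P$ agree at $x$. By (S1.6), $1\pm t_\nu(x,\cdot)$ equals a constant $c_\pm$ wherever it is positive. Its mean is one, so $c_\pm\ge1$. If $|t_\nu(x,\cdot)|<1$ with positive probability, then $c_++c_-=2$, which forces $v_\nu(x)=0$. Hence the response laws differ at almost every $x$ where $|t_\nu|<1$ has positive probability. These $x$ form a non-null set, and the chain rule gives the last assertion. □

**Proof of Theorem 1.** Let $\varphi_n$ be the tests. Take $0<r<R$ and $\nu=\nu_r$, which equals $P$ if $r\ge J(P)$. By Lemma 1, (S1.4) applies under $\nu$. The log-likelihood ratio of $\nu$ against the null model $\nu^0$, divided by $n$, tends to $J(\nu)<R$. Thus (S1.2) gives $\mathsf E_\nu\varphi_n\to0$.

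The corresponding limit against $P$ is $\mathcal E(r)$. Applying (S1.2) to $1-\varphi_n$ gives, for every $\epsilon>0$,
$$\beta_n\ge e^{-n(\mathcal E(r)+\epsilon)}(1-o(1)).$$
Let $\epsilon\downarrow0$ and $r\uparrow R$, using the continuity of $\mathcal E$ on $(0,\infty)$. At a fixed level, use the null model $\nu_0$, under which $\mathsf E(1-\varphi_n)\ge1-\alpha$. □

**Proof of Theorem 2.** The overall plan, in which uniformly good performance forces equal allocation, follows Wang, Ariu and Proutiere (2024).

Let $\nu$ be a regular alternative, and write $t=t_\nu$, $v=v_\nu$. Define
$$\kappa=\log(1+E_\nu t^2),\qquad P'=e^{-\kappa}(1+\xi t)\,\nu.$$
Since $E_\nu[\xi(1+\xi t)\mid X]=0$, $P'$ is a model. It is equivalent to $\nu$ and has $t_{P'}=2t/(1+t^2)$, so it is a regular alternative. For every model $\nu'$ with $K(\nu'\|P')<\infty$,
$$0\le K(\nu'\|\nu)=K(\nu'\|P')+E_{\nu'}\log(1+\xi t)-\kappa\le K(\nu'\|P')+J(\nu')-\kappa.$$
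Therefore
$$\mathcal E(R;P')\ge\kappa-R\quad\text{for all }R>0.\tag{S1.7}$$

Suppose $\Delta$ is not 1:1 under $\nu$. Then for some bounded $h$ and $\epsilon>0$, we have $\mathsf P_\nu(\sum\xi_ih(X_i)>3\epsilon n)\ge3\epsilon$ along a subsequence. Put $u=ht/\max(v,\delta)$. This is a bounded function of $(x,y)$ with $E_\nu u=0$ and $h_u=hv/\max(v,\delta)$. By regularity we can choose $\delta$ with $E_\nu|h-h_u|\le\epsilon^2$. Markov's inequality and (S1.3) then give $\mathsf P_\nu(\sum u(W_i)>\epsilon n)\ge\epsilon$ for large $n$ in the subsequence.

Choose $\theta>0$ so small that $d=\theta\epsilon-\log E_\nu e^{\theta u}>0$, and let $N$ be the null model proportional to $e^{\theta u}\nu^0$. Put $L_n=\sum\log\{1+\xi_it(W_i)\}$. We have $L_n\le n\log2$ and $\mathsf P_\nu(L_n\le-n)\le e^{-n}$. So there are a real $r$, an $\epsilon'>0$ and a further subsequence along which
$$G_n=\Big\{\sum u(W_i)>\epsilon n,\ \ r\le L_n/n\le r+d/3\Big\}$$
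has $\mathsf P_\nu$-probability at least $\epsilon'$. On $G_n$,
$$\log\frac{d\mathsf P_\nu}{d\mathsf P_N}\le n(r-2d/3),\qquad \log\frac{d\mathsf P_\nu}{d\mathsf P_{P'}}=n\kappa-L_n\le n(\kappa-r).$$

The first bound gives $\epsilon'\le e^{n(r-2d/3)}$, so $R:=r-d/3$ is positive. It also shows that any valid test of level $e^{-nR}$ has $\mathsf E_\nu[\varphi_n\mathbb 1_{G_n}]\le e^{-nd/3}$. By the second bound, its Type II error at $P'$ is at least
$$e^{-n(\kappa-r)}(\epsilon'-e^{-nd/3}).$$
But $\kappa-r\le\mathcal E(R;P')-d/3$ by (S1.7), which contradicts (2.5).

Hence $\Delta$ is 1:1 under every regular alternative. For regular $P$, the models $\nu_r$ used to prove (2.4) are regular by Lemma 1, so that proof applies. □

**Proof of Proposition 1.** Define $\mathcal E_{CR}$ as in (2.2), but minimizing over all laws. Under complete randomization the trial has law $P^n$. The proof of Theorem 1 then works with $\nu^n$ in place of $\mathsf P_\nu$, for any law $\nu$, and gives the bound $\mathcal E_{CR}(R)\le\mathcal E(R)$.

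Suppose equality holds at $R\in(0,J(P))$. Let $\nu=\nu_R$ and $t=t_\nu$, and let $-\rho<0$ be a subgradient of $\mathcal E_{CR}$ at $R$. Then (S1.5) holds for all laws $\nu'$. All bounded $f$ with $E_\nu f=0$ are now allowed, so the function in (S1.6) is constant. Thus $P$ is proportional to $(1+\xi t)^{1+\rho}\nu^0$. Since $\nu$ and $P$ are both models,
$$E_\nu[t\mid X]=E_\nu[t\chi(t)\mid X]=0,\qquad\text{where }\chi(t)=\frac{(1+t)^{1+\rho}-(1-t)^{1+\rho}}t.$$

At a covariate where the variances differ, $t$ takes two nonzero values $t_0,t_1$ of opposite signs, and these equations give $\chi(t_0)=\chi(t_1)$. If $\rho\ne1$, the numerator of $\chi$ vanishes at zero and is strictly convex or strictly concave on $[0,1]$. The even function $\chi$ is then strictly monotone on $(0,1]$, so $t_0=-t_1$. It follows that $Q_\nu(\cdot\mid x)$ is uniform, and that the two success probabilities under $P$ sum to one. This makes the variances equal, a contradiction.

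Hence $\rho=1$. Then $\nu$ is the unique minimizer of the strictly convex function $K(\cdot\|P)+J$, which determines $R=J(\nu)$. □

## S2. Deriving the results on selection bias

Here $\Delta$ is covariate-adaptive. For a model $P$, write $t,v,Q$ for $t_P,v_P,Q_P$, and let $L_n=\sum\log\{1+\xi_it(W_i)\}$. The density of $(W_1,\dots,W_n)$ with respect to $Q^n$ is
$$\Gamma_n=\sum_{\boldsymbol\xi'}\Delta_n(\boldsymbol\xi'\mid\boldsymbol X)\prod_{i\le n}\{1+\xi_i't(W_i)\}.$$
Put $H_n=\mathsf E_P\log\Gamma_n$.

Let $\mathsf Q$ be the law obtained from $\mathsf P_P$ by keeping the $W_i$ and regenerating the assignments from $\Delta$. Then $d\mathsf P_P/d\mathsf Q=e^{L_n}/\Gamma_n$, and
$$\mathcal I_n(P):=K(\mathsf P_P\|\mathsf Q)=\mathsf E_PL_n-H_n\tag{S2.1}$$
is the mutual information between assignments and responses given the covariates. An exact test has level $\alpha$ under $\mathsf Q$. The data-processing inequality therefore gives
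$$(1-\beta_n)\log(1/\alpha)\le\mathcal I_n(P)+\log2.\tag{S2.2}$$

Let $Ent_n=-n^{-1}\mathsf E\log\Delta_n(\boldsymbol\xi\mid\boldsymbol X)$. Then $\mathcal I_n\le nEnt_n$. As in Zhang (2019), Pinsker's inequality gives
$$\log2-Ent_n\ge\frac1{2n}\sum_{m\le n}\mathsf Eb_m^2\ge2(SB_n-1/2)^2.\tag{S2.3}$$

**Lemma 2.** *Let $P$ be a regular alternative. The following hold along any subsequence.*

*(a) $H_n=o(n)$ if and only if $\widehat{SB}_n\to1/2$.*

*(b) If $H_n=o(n)$, then $\Delta$ is 1:1 under $P$.*

*(c) If $H_n=o(n)$ and $\Delta$ is a balancing rule, then $SB_n\to1/2$.*

**Proof.** (a) Given $W_1,\dots,W_{m-1}$ and $X_m$, the density of $Y_m$ with respect to $Q(\cdot\mid X_m)$ is $1+\hat b_mt$. For $|u|\le1$ we have $u^2/3\le(1+u)\log(1+u)-u\le u^2$. The chain rule gives
$$\frac13\sum_{m\le n}\mathsf E[\hat b_m^2v(X_m)]\le H_n\le\sum_{m\le n}\mathsf E\hat b_m^2.$$
Also $\mathsf E\hat b_m^2\le\delta^{-1}\mathsf E[\hat b_m^2v(X_m)]+P_X(v<\delta)$ for every $\delta>0$. Since $v>0$ almost everywhere and $|\hat b_m|\le1$, (a) follows.

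(b) We first show that short stretches of the trial look completely randomized. This adapts an idea of Shamai and Verdú (1997) for good codes.

Fix $k$, and choose uniformly one of the $\lfloor n/k\rfloor$ consecutive blocks of $k$ patients. Let $F_n$ be the density of its $W$'s with respect to $Q^k$. Divergence from a product measure is superadditive and convex, so
$$E_{Q^k}[F_n\log F_n]\le H_n/\lfloor n/k\rfloor\to0.$$
Hence $F_n\to1$ in $L_1(Q^k)$.

For $A\subset\{1,\dots,k\}$, let $c_A$ be the conditional mean of $\prod_{i\in A}\xi_i$ in the chosen block, given its covariates $x_1,\dots,x_k$. The responses are independent given all covariates and assignments, so $F_n=\sum_Ac_A\prod_{i\in A}t(w_i)$. These products are conditionally orthogonal under $Q^k$. For nonempty $A$,
$$c_A\prod_{i\in A}v(x_i)=E_{Q^k}\Big[(F_n-1)\prod_{i\in A}t(W_i)\ \Big|\ x_1,\dots,x_k\Big]\to0\quad\text{in }L_1.$$
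As $v>0$ and $|c_A|\le1$, we get $c_A\to0$ in $L_1$. So the covariates and assignments of the chosen block converge in total variation to those of complete randomization.

In particular, $\limsup\mathsf E|n^{-1}\sum\xi_ih(X_i)|\le\sup|h|/\sqrt k$. Letting $k\to\infty$ proves (b).

(c) Sum (3.1), take expectations and use $M_n\ge0$. For a balancing rule this gives
$$2\sum_{m\le n}\mathsf E|b_m\Lambda_{m-1}(X_m)|\le n\sup\|\phi\|^2.$$
Since $X_m$ is independent of the past, for every $a>0$,
$$\frac1n\sum_{m\le n}\mathsf E|b_m|\le\frac{\sup\|\phi\|^2}{2a}+\int\frac1n\sum_{m\le n}\mathsf P(|\Lambda_{m-1}(x)|\le a)\,P_X(dx).\tag{S2.4}$$

For almost every $x$, the nonzero vector $\phi(x)$ lies in the support of $\phi(X)$. Then $\langle\phi(X),\phi(x)\rangle$ is not almost surely zero. Fix such an $x$, and let $N$ count the indices $m$ of the chosen block with $|\Lambda_m(x)|\le a$. We have
$$N^2\le\#\{(i,j)\text{ in the block}:|\Lambda_i(x)-\Lambda_j(x)|\le2a\}.$$
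The right side depends only on the covariates and assignments of the block. Its expectation therefore converges to its value under complete randomization. That value is $o(k^2)$ by the central limit theorem, because the increments of $\Lambda_m(x)$ are then independent, identically distributed, bounded, symmetric and nondegenerate.

Thus $\limsup_n\mathsf EN/k\to0$ as $k\to\infty$, and the integrand in (S2.4) tends to zero. Apply dominated convergence, and then let $a\to\infty$. □

**Proof of Theorem 3.** (i) Suppose $\widehat{SB}_n\to1/2$. Lemma 2 and (S1.4) give $L_n/n\to J(P)$ in probability, and $\mathsf E(\log\Gamma_n)^+\le H_n+1=o(n)$. The test that rejects when $e^{L_n}>e^{nR}\Gamma_n$ is exact of level $e^{-nR}$, by Markov's inequality. Its power tends to one for $R<J(P)$. This direction uses neither symmetry nor the 1:1 assumption.

Conversely, either of those assumptions gives $\mathsf E_PL_n=nJ(P)+o(n)$. If $\Delta$ is Bahadur efficient, then (S2.1) and (S2.2) give $\limsup H_n/n\le J(P)-R$ for every $R<J(P)$. Now apply Lemma 2(a).

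(ii) Combine (i), Lemma 2 and $\widehat{SB}_n\le SB_n$.

(iii) Sufficiency follows from the first part of (i). For necessity, take $Y\sim N(\mu\xi/2,1)$, for which $J\to\log2$ as $\mu\to\infty$. By (S2.2), Bahadur efficiency gives $\liminf Ent_n\ge J$ for every $\mu$. Then (S2.3) gives $SB_n\to1/2$. □

**Proof of Theorem 4.** Let $\nu=\nu_R$. By Lemma 1 it is regular and equivalent to $P$. Applying Lemma 2(c) along subsequences shows that $\liminf H_n/n>0$ under $\nu$. By (S2.1) and (S1.4), there is a $d\in(0,1)$ with $\mathcal I_n(\nu)\le n(R-2d)$ for large $n$.

Let $\nu'$ have covariate law $\nu_X$ and response laws $(1-d)\nu_\pm+dP_\pm$. By convexity and Lemma 1,
$$K(\nu'\|P)\le(1-d)\mathcal E(R)+dK(\nu_X\|P_X)<\mathcal E(R).$$

A trial under $\nu'$ can be generated from one under $\nu$. Mark each patient independently with probability $d$, and redraw the marked responses from $P_\pm$. The only additional information this uses about the assignments is their values at the marked patients. Hence
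$$\mathcal I_n(\nu')\le\mathcal I_n(\nu)+nd\log2\le n(R-d).$$

By (S2.2), an exact test of level $e^{-nR}$ accepts under $\nu'$ with probability at least $d/R-o(1)$. Then (S1.2) and (S1.4) give, for every $\epsilon>0$,
$$\beta_n\ge\{d/R-o(1)\}\,e^{-n\{K(\nu'\|P)+\epsilon\}}.$$
This proves (3.2) with $\delta=\mathcal E(R)-K(\nu'\|P)$. □

**Proof of Corollary 1.** All these procedures are symmetric balancing rules. Under any covariate law equivalent to $P_X$, all strata have positive probability.

With permuted blocks, the last assignment of each completed block is forced, so $\liminf SB_n>1/2$. For the other procedures, suppose patients $m$ and $m+1$ share a stratum. Then $\Lambda_{m-1}(X_m)$ and $\Lambda_m(X_{m+1})$ differ by $\pm\|\phi(X_m)\|^2$ and cannot both vanish. So $|b_m|+|b_{m+1}|\ge2q-1$ on this event, and again $\liminf SB_n>1/2$. Theorem 3(ii) now excludes Bahadur efficiency.

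It remains to check the 1:1 property for Theorem 4. Subtracting from $h$ its stratum means leaves a martingale with bounded increments, so it suffices to treat stratum indicators. For blocks, their imbalances are bounded. For $q<1$, the array of the values $\Lambda_m(x)$ is an irreducible positive recurrent Markov chain (Hu and Zhang, 2020; Zhang, 2019, Remark 2). Its invariant law is symmetric under a change of sign. The conditional mean increment of each stratum imbalance is a bounded odd function of this chain. The ergodic theorem and the martingale law of large numbers show that these imbalances are $o(n)$. □

In the example after Corollary 1, $L_n-\log\Gamma_n$ is a sum over independent pairs. The difference within a pair is sufficient and has law $N(\pm\mu,2\sigma^2)$, so each term has mean $J(\sqrt2\mu)$. The test in the proof of Theorem 3 and the bound (S2.2) give the stated efficiency.

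## S3. Deriving the properties of the efficient procedures

**Proof of Theorem 5.** By (4.2) and (3.1), twice the conditional probability of the realized assignment is
$$2g\Big(\frac{4\xi_m\Lambda_{m-1}(X_m)}{\ell_m}\Big)\le\exp\Big\{\frac{2c}{\ell_m}(1+M_{m-1}-M_m)\Big\}.$$
Since $M_0=0$ and $\ell_m$ is nondecreasing,
$$\sum_{m\le n}\frac{M_{m-1}-M_m}{\ell_m}=-\frac{M_n}{\ell_n}+\sum_{m<n}M_m\Big(\frac1{\ell_{m+1}}-\frac1{\ell_m}\Big)\le-\frac{M_n}{\ell_n}.$$
Multiplying over $m$ proves (4.3). In particular $\log2-Ent_n\le A_n/n$, and (S2.3) gives the bound on $SB_n$.

For $h'=\langle\eta,\phi(\cdot)\rangle$ with $\eta\neq0$, we have $|\sum\xi_ih'(X_i)|\le\|\eta\|\sqrt{M_n}$. By (4.3),
$$\mathsf P\Big(\Big|\sum\xi_ih'(X_i)\Big|>\epsilon n\Big)\le\exp\Big\{A_n-\frac{2c\epsilon^2n^2}{\|\eta\|^2\ell_n}\Big\}.$$
Since $\gamma<1$, (4.4) holds for $h'$.

Given a general $h$ and $\theta>0$, we can choose such an $h'$ with $Ee^{\theta|h-h'|}\le2$. Indeed, truncate $h$, approximate the truncation in probability by uniformly bounded continuous functions of compact support, and then approximate uniformly. Dominated convergence applies at each step. Now
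$$\mathsf P\Big(\sum|h-h'|(X_i)>\epsilon n\Big)\le2^ne^{-\theta\epsilon n},$$
and letting $\theta\to\infty$ proves (4.4). □

**Proof of Theorem 6.** Fix a recruiter. Compare the trial with one in which the same recruiter operates but the assignments are fair coins. The likelihood ratio is $2^n\Delta_n(\boldsymbol\xi\mid\boldsymbol X)$, which is at most $e^{A_n}$ by (4.3). With fair coins, $\xi_m$ is independent of the past and of $W_m$, so $U_n$ has mean one. By Markov's inequality, the rejection probability is at most $e^{A_n}\cdot\alpha e^{-A_n}=\alpha$.

By (4.4) the procedure is 1:1 under every model, so Theorem 1 supplies the upper bounds. We prove the lower bound for any levels $e^{-nR+o(n)}$ with $R\ge0$. We may assume $\mathcal E(R)>0$.

Take $0\le\kappa<\mathcal E(R)$, and let $\mathcal K$ be the compact convex set of all laws $\nu$ with $K(\nu\|P)\le\kappa$. For $\tau\in\mathcal T$ and bounded continuous $h$, put
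$$G(\nu;\tau,h)=E_\nu[\log(1+\xi\tau)+\xi h(X)].$$
This is continuous and affine in $\nu$, and concave in $(\tau,h)$. By (S1.1), its supremum over $(\tau,h)$ is $J(\nu)$ if $\nu$ is a model, and $+\infty$ otherwise. Since $\kappa<\mathcal E(R)$, this supremum exceeds $R$ at every point of $\mathcal K$.

The minimax theorem gives a single pair $(\tau,h)$ and a $\delta>0$ such that $G\ge R+4\delta$ on $\mathcal K$. The set $\mathcal K$ is tight. By the Weierstrass theorem, we can therefore replace $\tau$ by some $\tau_j$ and keep $G\ge R+3\delta$ on $\mathcal K$.

Put $f=\log(1+\xi\tau_j)+\xi h$. The closed set $\{\nu:E_\nu f\le R+2\delta\}$ is disjoint from $\mathcal K$. By (4.3), $\mathsf P_P\le e^{A_n}P^n$, so Sanov's theorem gives
$$\mathsf P_P\Big(\sum f(Z_i)\le n(R+2\delta)\Big)\le e^{-n\kappa+o(n)}.\tag{S3.1}$$

If the test accepts, then
$$\sum\log\{1+\xi_i\tau_j(W_i)\}\le\log(1/\alpha)+A_n+j\log2=nR+o(n).$$
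For large $n$, either the event in (S3.1) occurs or $\sum\xi_ih(X_i)>\delta n$. By (4.4), $\beta_n\le e^{-n\kappa+o(n)}$. Let $\kappa\uparrow\mathcal E(R)$. □

**Proof of Theorem 7.** Only the lower bound needs proof. Let $\alpha=e^{-nR+o(n)}$ with $R\ge0$, and fix $\epsilon>0$. Condition on the $W_i$, and write $\Delta(\cdot)$ for $\Delta_n(\cdot\mid\boldsymbol X)$. Under $P$, the conditional law of the assignments is
$$\Pi(\boldsymbol\xi)=C\,\Delta(\boldsymbol\xi)\,e^{V(\boldsymbol\xi)},\qquad V(\boldsymbol\xi)=\tfrac12\sum\xi_i\{\theta Y_i+a(X_i)\},$$
where $C$ is a normalizing constant.

Let $\mathcal R$ be the rejection region of (4.5) at level $\alpha/2$, so that $\Delta(\mathcal R)\le\alpha/2$. Define
$$\mathcal A=\big\{\boldsymbol\xi:\ \Delta\{\boldsymbol\xi':V(\boldsymbol\xi')\ge V(\boldsymbol\xi)-2\epsilon n\}\ge3\alpha/4\big\},\qquad V_0=\max_{\mathcal A}V.$$
The set $\{V\ge V_0-2\epsilon n\}\setminus\mathcal R$ has $\Delta$-probability at least $\alpha/4$. Hence
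$$\Pi(\mathcal A\cap\mathcal R)\le C\frac\alpha2e^{V_0}\le2e^{2\epsilon n}\Pi(\mathcal R^c).$$
Taking expectations and using the proof of Theorem 6,
$$\mathsf P_P(\boldsymbol\xi\in\mathcal A)\le3e^{2\epsilon n}e^{-n\mathcal E(R)+o(n)}.\tag{S3.2}$$

Next, $V-\theta S_n/2=\frac12\sum\xi_i\{a(X_i)+\theta\bar Y\}$. For $L>0$, let
$$\mathcal B=\Big\{\boldsymbol\xi:\ \Big|\sum\xi_ia(X_i)\Big|+\theta L\Big|\sum\xi_i\Big|>2\epsilon n\Big\}.$$
If $|\bar Y|\le L$, then $|V-\theta S_n/2|\le\epsilon n$ outside $\mathcal B$. If also $\boldsymbol\xi\notin\mathcal B$ and $\Delta(\mathcal B)\le\alpha/4$, then a randomization $p$-value above $\alpha$ implies $\boldsymbol\xi\in\mathcal A$. Therefore
$$\beta_n\le\mathsf P_P(\boldsymbol\xi\in\mathcal A)+(1+4/\alpha)\,\mathsf P_P(\boldsymbol\xi\in\mathcal B)+\mathsf P_P(|\bar Y|>L),$$
where we used Markov's inequality and $\mathsf E\Delta(\mathcal B)=\mathsf P_P(\boldsymbol\xi\in\mathcal B)$.

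By (4.4), the second term decreases faster than any exponential. The third is at most $(2E_Pe^{\theta_0|Y|})^ne^{-\theta_0Ln}$. Take $L$ large, use (S3.2), and let $\epsilon\to0$. □

**Proof of Proposition 2.** The maximum is at least $2^{-n}$. If the conclusion fails, there is an $R_0\in(0,\log2)$ such that $\Delta_n(\boldsymbol\xi\mid\boldsymbol x)\ge e^{-nR_0}$ for some $(\boldsymbol\xi,\boldsymbol x)$, for infinitely many $n$. Fix $R\in(R_0,\log2)$. At these sequences, an exact test of level $e^{-nR}$ rejects with probability at most $e^{-n(R-R_0)}$, whatever the responses.

Let $P^{(\mu)}$ have uniform covariates and $Y\sim N(\mu\xi/2,1)$. Then $\beta_n\ge\frac12|\mathcal X|^{-n}e^{-nR_0}$ infinitely often. Efficiency gives $\mathcal E(R;P^{(\mu)})\le C:=R_0+\log|\mathcal X|$ for all $\mu$.

On the other hand, $K(\nu\|P^{(\mu)})\le C$ implies
$$\nu(\xi Y\le0)\le\frac{C+\log2}{-\log\Phi(-\mu/2)},$$
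which tends to zero as $\mu\to\infty$. By Fano's inequality, all such $\nu$ have $J(\nu)>R$ once $\mu$ is large. So $\mathcal E(R;P^{(\mu)})>C$, a contradiction. □
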